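\documentclass[11pt]{amsart}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\runin}[1]{\medskip\noindent{\bf #1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[Invariance of super-linearization by a degree count]{A degree count for the invariance of super-linearization under polynomial automorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof that every polynomial automorphism of $\R^n$ carries super-linearizable polynomial vector fields to super-linearizable ones. This contains the theorem of Harshana and Belabbas on tame and stably tame automorphisms. The transformed flow has bounded degree in the initial state, so its time derivatives are linearly dependent, and one such dependence is the required linear system.
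\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R^n$ be a polynomial vector field. The system
\begin{equation}\label{eq:sys}
\dot x=f(x)
\end{equation}
is \emph{super-linearizable} if, after appending finitely many polynomial functions of the initial state, one can read its trajectories off the first $n$ coordinates of a linear system (Definition~\ref{def:sl}). The definition singles out the coordinates $x_1,\ldots,x_n$, which raises a question: \emph{which changes of variables preserve the property?}

Not all smooth ones do. Harshana and Belabbas~\cite{HB} give the example of $\dot x_1=x_2$, $\dot x_2=x_1$ in the variables $z_i=\sinh x_i$. Indeed, the trajectory through $x=(1,1)$ becomes $z_i(t)=\sinh(e^t)$, which grows faster than any solution of a linear system. Their main theorem is a positive answer for tame automorphisms, with a corollary for stably tame ones. This note gives a simpler proof of both.

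\runin{Tame and General Automorphisms.}
A \emph{polynomial automorphism} is a polynomial bijection of $\R^n$ with a polynomial inverse. It is \emph{tame} if it factors into affine maps and maps that add to one coordinate a polynomial in the others. Such a factorization need not exist when $n=3$~\cite{SU}. The proof in~\cite{HB} treats one factor at a time. It passes through auxiliary systems of higher dimension and relies on the weighted dependency graph (WDG) theorem of Belabbas and Chen~\cite{BC}.

\runin{Our Contribution.}
We prove the invariance for all polynomial automorphisms at once, directly from the definition. The only properties of the automorphism that enter are that it and its inverse have finite degree. The proof takes a few lines and needs no preliminary lemma. It also names the new observables, which are the velocity, the acceleration and finitely many further time derivatives of the new state, and it bounds their degree.

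The contribution is the proof. The invariance itself is known, as are the separate ingredients, which we credit next. A variant of the argument also handles non-invertible polynomial maps with Zariski-dense image, provided that they carry $f$ to a polynomial vector field.

\runin{Related Works.}
The shortest earlier route that we know goes through locally finite derivations, which were developed for polynomial flows in~\cite{BM,CZ,vdE}. As recorded in~\cite[Section~1]{B}, $f$ is super-linearizable exactly when every polynomial lies in a finite-dimensional subspace invariant under differentiation along $f$. This condition does not refer to coordinates, so it implies the invariance. Written out from the definition, that route has four steps:
\begin{enumerate}
\item obtain a finite-dimensional invariant subspace containing the $x_i$;
\item enlarge it, by taking products and using the Leibniz rule, to one containing the new coordinates;
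\item transport it by conjugating the derivation;
\item recover a linear system from it.
\end{enumerate}
A second route lifts the given linear system to the polynomials of bounded degree in its state, as in~\cite[Proposition~2]{BC} and~\cite[Proposition~1]{AK}, and then returns to $\R^n$. It too rests on an invariant space of products.

Our proof differentiates once the change of variables has been made, instead of before. Steps (2) and (3) then disappear: what remains of them is that the degree of a composition is at most the product of the degrees. No invariant space of products and no intermediate system is constructed. The argument for a general automorphism is word for word the argument for the identity map, where it only reproves the usual Lie-derivative criterion for super-linearizability.

That criterion, and the passage from a linear relation among Lie derivatives to a system in companion form, are standard; see~\cite{LM,CZ,JT} and~\cite[Remark~1]{BC}. The link between bounded degree and linear relations comes from the literature on polynomial flows cited above and, for iterates of a map, from Furter and Maubach~\cite{FM}. Bounded degree is also a familiar invariant of polynomial conjugacy; see, e.g.,~\cite{K}. The separation of time and state used for Proposition~\ref{prop:factor} appears in~\cite{KFM} as a criterion for exact finite-dimensional Koopman representations.

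\runin{Notation and Conventions.}
As in~\cite{HB}, $\cP_n$ is the set of polynomial vector fields on $\R^n$, $\cS_n$ is the subset of super-linearizable ones, and $\Pi_n$ is the projection onto the first $n$ coordinates. We write $e^{tf}x$ for the solution of~\eqref{eq:sys} starting at $x$, and $\cL_f q=(Dq)f$ for the derivative of a map $q$ along $f$. The degree of a polynomial map is the largest total degree of its entries. Time derivatives at $t=0$ are taken from the right.

\section{Background and Statement of the main results}

We use the definition of~\cite[Definition~1]{HB}.

\begin{definition}[Super-linearizable system]\label{def:sl}
A vector field $f\in\cP_n$ is \emph{super-linearizable} if there are $k\geq0$, a matrix $A\in\R^{(n+k)\times(n+k)}$ and a polynomial map $p:\R^n\to\R^k$ such that, with $\iota(x):=(x,p(x))$,
\begin{equation}\label{eq:lift}
e^{tf}x=\Pi_n e^{tA}\iota(x)\quad\text{for all }x\in\R^n\text{ and }t\geq0.
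\end{equation}
The entries of $p$ are the \emph{observables}.
\end{definition}

The graph of $p$ is not assumed to be invariant under $e^{tA}$.

\begin{definition}[Transformed system]
Let $f\in\cP_n$ and let $\phi$ be a polynomial automorphism of $\R^n$. In the variables $y=\phi(x)$, system~\eqref{eq:sys} reads $\dot y=h(y)$, where
\[
h=\phi_*f:=(\cL_f\phi)\circ\phi^{-1}\in\cP_n .
\]
Its flow is $e^{th}=\phi\circ e^{tf}\circ\phi^{-1}$.
\end{definition}

For any polynomial vector field $h$, define polynomial maps by $h_0(y):=y$ and $h_{j+1}:=\cL_h h_j$. By the chain rule, they give the time derivatives of the trajectories:
\begin{equation}\label{eq:chain}
\frac{d^j}{dt^j}\,e^{th}y=h_j(e^{th}y).
\end{equation}

\begin{theorem}\label{thm:main}
Let $f\in\cS_n$ and let $\phi$ be any polynomial automorphism of $\R^n$. Then $h=\phi_*f\in\cS_n$.

Moreover, for some $N\geq1$ one can take as observables for $h$ the entries of $h_1,\ldots,h_{N-1}$. With $\iota$ as in~\eqref{eq:lift}, they have degree at most
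\[
d:=\deg\phi\cdot\deg\iota\cdot\deg\phi^{-1}.
\]
\end{theorem}

Tame and stably tame automorphisms are by definition polynomial automorphisms, so the following is a special case.

\begin{corollary}[{\cite[Theorem~2.1 and Corollary~2.2]{HB}}]\label{cor:tame}
If $f\in\cS_n$ and $\phi$ is a tame or stably tame automorphism of $\R^n$, then $\phi_*f\in\cS_n$.
\end{corollary}

In~\cite[Definition~5]{HB}, an automorphism $\phi$ is called stably tame if $\phi(x)=\Pi_n\theta(x,g(x))$ for a tame $\theta$ and a polynomial map $g$. Read literally, this admits every polynomial automorphism: take $g=\phi$ and $\theta(x,w)=(w,x)$. Theorem~\ref{thm:main} covers this reading as well as the usual one, in which $\phi\times\mathrm{id}$ must be tame.

The last statement is a supplement and is not used for the theorem.

\begin{proposition}\label{prop:factor}
Suppose that $f\in\cP_n$ satisfies~\eqref{eq:lift} for some function $p$, not necessarily polynomial. Let $h\in\cP_m$, and let $\phi:\R^n\to\R^m$ be a polynomial map with $\cL_f\phi=h\circ\phi$. If no nonzero polynomial vanishes on $\phi(\R^n)$, then $h\in\cS_m$.
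\end{proposition}

\section{Proof of the main results}

\subsection{Proof of Theorem~\ref{thm:main}}
By~\eqref{eq:lift}, we have $e^{th}=\phi\circ\Pi_n\circ e^{tA}\circ\iota\circ\phi^{-1}$ for $t\geq0$. The two factors $\Pi_n$ and $e^{tA}$ are linear, so
\[
e^{th}y=\sum_{|\alpha|\leq d}c_\alpha(t)\,y^\alpha ,
\]
where the coefficients $c_\alpha(t)\in\R^n$ are polynomials in the entries of $e^{tA}$, hence smooth in $t$. Differentiating $j$ times at $t=0$ and using~\eqref{eq:chain}, we get $\deg h_j\leq d$ for every $j$. The polynomial maps $\R^n\to\R^n$ of degree at most $d$ form a finite-dimensional space, and $h_0\neq0$. Hence there are $N\geq1$ and real numbers $\gamma_j$ with
\begin{equation}\label{eq:relation}
h_N=\gamma_0h_0+\cdots+\gamma_{N-1}h_{N-1}.
\end{equation}
By~\eqref{eq:chain} and~\eqref{eq:relation}, the vectors $w_j(t):=h_j(e^{th}y)$, $0\leq j<N$, solve
\begin{equation}\label{eq:companion}
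\dot w_j=w_{j+1}\quad(0\le j<N-1),\qquad
\dot w_{N-1}=\gamma_0w_0+\cdots+\gamma_{N-1}w_{N-1}.
\end{equation}
This is a linear system $\dot w=Bw$ on $\R^{nN}$, with $B$ independent of $y$. Since $w_0(t)=e^{th}y$, we conclude that
\[
e^{th}y=\Pi_n e^{tB}\bigl(y,h_1(y),\ldots,h_{N-1}(y)\bigr)\quad\text{for all }y\in\R^n,\ t\geq0,
\]
which is~\eqref{eq:lift} for $h$. \qed

\subsection{An example attaining the degree bound}
Take the system $\dot x_1=x_2$, $\dot x_2=0$ and the automorphism $\phi(x)=(x_1,x_2-x_1^2)$ of~\cite[Section~3.3]{HB}. No observables are needed for $f$, so $d=2\cdot1\cdot2=4$. With $s:=y_2+y_1^2$, we find
\[
h_1=h=(s,\,-2y_1s),\qquad h_2=(0,\,-2s^2),\qquad h_3=0 .
\]
Thus~\eqref{eq:relation} holds with $N=3$, and
\[
e^{th}y=y+t\,h_1(y)+\tfrac12t^2h_2(y).
\]
This flow has degree $4$ for $t>0$. By~\eqref{eq:lift}, every super-linearization of $h$ therefore needs an observable of degree at least $4=d$.

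\subsection{Proof of Proposition~\ref{prop:factor}}
Since $\cL_f\phi=h\circ\phi$, the map $\phi$ sends trajectories of $f$ to trajectories of $h$. Expanding the polynomial $\phi$ gives, for $t\geq0$, a finite sum
\[
e^{th}\phi(x)=\phi\bigl(\Pi_ne^{tA}\iota(x)\bigr)=\sum_{i=1}^r a_i(t)\,b_i(x),
\]
where the $a_i$ are monomials in the entries of $e^{tA}$ and the $b_i$ are functions $\R^n\to\R^m$. Differentiating at $t=0$ shows that every $h_j\circ\phi$ lies in the span of $b_1,\ldots,b_r$. As $h_0\circ\phi=\phi\neq0$, a relation~\eqref{eq:relation} holds on $\phi(\R^n)$. Both of its sides are polynomial, so by hypothesis it holds on $\R^m$.

Consequently~\eqref{eq:companion} holds along every trajectory of $h$, for as long as that trajectory exists. Solutions of a linear system do not escape in finite time, so each trajectory exists for all $t\geq0$. We conclude as in the proof of Theorem~\ref{thm:main}. \qed

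\medskip
The hypothesis on the image cannot be dropped. For $f=0$ on $\R$, $\phi(x)=(x,0)$ and $h(y)=(0,y_2^2)$, we have $\cL_f\phi=h\circ\phi$, but some trajectories of $h$ escape in finite time.

\section{Conclusion and Future Work}

Super-linearizability of a polynomial vector field survives a polynomial automorphism because a uniform bound on the degree of the flow does. Whether the automorphism is tame plays no role.

The bound on the degree of the observables can be attained, but the lift~\eqref{eq:companion} need not have the smallest dimension: in the example above, the entries of $h_1$ and $h_2$ include the zero function. It would be useful to know how much the least number of observables can change under an automorphism of given degree. We have also not addressed the questions raised in~\cite{HB} on the WDG condition, which does depend on the coordinates.

\end{document}
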